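# Competing with the Best Fourier Mask on Every Image: Minimax Rates for Locating a Randomly Placed Defect

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency-domain anomaly detectors fit a mask to data and inspect the filtered image. Their guarantees usually rest on a stochastic model of the normal image. We show that no such model is needed when the defect is additive and its position is uniformly random. Let $D$ be the peak-to-output-energy ratio of the best mask chosen with knowledge of both the defect and the clean, single-channel, $N$-pixel image. For a known defect pattern, we give a detector that sees only the test image and has false-alarm plus miss rate $O(\log^2(eN/D)/D)$ on every image. This rate, capped at one, is minimax optimal when the side lengths are powers of two, the pattern has no zero Fourier coefficient, and $D\le N/2$.

We then treat unknown bounded patterns in a window of $s$ pixels, with a small noise floor in the definition of $D$. Against filters with $p$ taps, at positions away from the border, the minimax rate is $\min\{1,s/D\}$ whenever $2pD\le N^{1-\gamma}$ for a fixed $\gamma>0$. Against all masks, $D\gg s\log^3N+\log^8N$ suffices for vanishing error, for bounded images with power-of-two sides and a defect amplitude uniform on $[1,2]$.

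## 1. Introduction

Many image anomaly detectors suppress the frequencies occupied by the normal background and search what remains (Ehret et al., 2019). A good mask depends on the background, so it has to be learned. Often the only available sample of that background is the image under inspection, which may contain the defect.

Recently, Fang et al. (2025) asked for a theory that guarantees the effectiveness of frequency-domain detection. Following Fu et al. (2023), they described the image by a factor model and studied a Fourier test on its residuals. They then learned a Fourier mask and evaluated it by image-level and pixel-level AUROC. Their theorems concern one global statistic under mixing and martingale assumptions, and do not bound the localization error of a learned mask. This leaves a basic question open. If some mask would reveal the defect, can a detector find the defect without being given that mask?

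In this paper, we answer the question without any model of the image. The clean image is an arbitrary array. The competitor is the best mask in hindsight, in the sense used in optical pattern recognition (Yaroslavsky, 1993; Javidi & Wang, 1994). The difficulty is that this mask has as many parameters as the image has pixels, and the defect perturbs the data from which all of them must be estimated. Substituting the observed spectrum into the formula for the best mask can erase the defect (Section 4).

Our contributions are the following.

- **Theoretical Contributions.** We bound the false-alarm plus miss rate in terms of the competitor's contrast $D$, defined in Section 2.2.

  | | All Fourier masks | Filters with $p$ taps |
  |---|---|---|
  | Known pattern | $\Theta(\min\{1,\log^2(eN/D)/D\})$ | $O(1/D+p/N)$ |
  | Unknown pattern in $s$ pixels | $o(1)$ if $D\gg s\log^3N+\log^8N$; at least $1/64$ if $D\le s$ | $\Theta_\gamma(\min\{1,s/D\})$ if $2pD\le N^{1-\gamma}$ |

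  The lower bounds hold for $D\le N/18$. The one at top left also needs power-of-two sides and a pattern with no zero Fourier coefficient. The right column excludes positions near the border. The bottom row uses bounded patterns and a noise floor of $1/N$. The upper bound at bottom left also needs a bounded image, power-of-two sides and a random amplitude.

- **Practical Contributions.** The detectors are explicit, use no training images and run in polynomial time. The one at top left is a pointwise power law between two FFTs, and it has a pixel-level AUROC guarantee on every image.

Appendix A discusses related work. Section 2 defines the problem and the statistics, and Section 3 states the results. Section 4 explains how the detectors are computed and applies them to the factor model. The proofs are in Appendix B.

## 2. Preliminaries

An image is a real function on an $H\times W$ grid $\Omega$, and $N=HW$. We write $A_t(x)=A(x-t)$ for a translate and $\delta_u$ for the indicator of pixel $u$. The letters $c,C$ denote positive absolute constants.

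### 2.1. Hypothesis Testing

We use two geometries, each with a set $\mathcal T$ of possible defect positions.

In the *periodic geometry*, $\Omega=\mathcal T=\mathbb Z_H\times\mathbb Z_W$. Translations wrap around, but the image is still arbitrary. We put
$$\chi_k(x)=e^{2\pi i(k_1x_1/H+k_2x_2/W)},\qquad \hat Y_k=N^{-1/2}\sum_xY(x)\overline{\chi_k(x)}.$$

In the *local geometry*, $\Omega\subset\mathbb Z^2$ and nothing wraps around. Let $B_r=\{-r,\dots,r\}^2$ and $\Omega_r=\{x:x+B_r\subset\Omega\}$. Fix an integer $1\le b\le\min(H,W)/20$. Patterns and competing filters are supported in $B_b$, which has $p=(2b+1)^2$ pixels. We take $\mathcal T=\Omega_{5b}$, so $|\mathcal T|\ge N/4$.

Let $X$ be the unknown clean image and $A\ne0$ the defect pattern. From one observed image $Y$ we test, at each position $t$,
$$\mathbb H_0:Y=X\qquad\text{against}\qquad \mathbb H_A(t):Y=X+A_t .$$
A *detector* is a measurable map from images $Y$ to flagged sets $F(Y)\subset\mathcal T$. With $t$ uniform on $\mathcal T$, its risk is
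$$\mathcal R(F;X,A)=\mathbb P_t\big(t\in F(X)\big)+\mathbb P_t\big(t\notin F(X+A_t)\big).\tag{1}$$
The second term is the *miss rate*. Flagging nothing gives risk one. A detector has *budget* $\alpha$ if $|F(Y)|\le\alpha|\mathcal T|$ for every $Y$, so a budget limits false alarms in clean and defective images alike.

### 2.2. The Best Mask in Hindsight

In the periodic geometry, applying a Fourier mask is the same as correlating with a filter $\phi$. For a noise floor $\nu\ge0$, define the *contrast*
$$\mathcal D_\nu(X,A)=\sup_\phi\frac{N\langle\phi,A\rangle^2}{\sum_x\langle\phi_x,X\rangle^2+\sum_x\langle\phi_x,A\rangle^2+N\nu^2\|\phi\|_2^2}=\sum_k\frac{|\hat A_k|^2}{|\hat X_k|^2+|\hat A_k|^2+\nu^2},\tag{2}$$
with $0/0=0$. The equality follows from Parseval's identity and the Cauchy–Schwarz inequality.

The contrast compares the squared peak at the defect with the mean square of the filter output. Thresholding the optimal filter at half its peak gives risk at most $8/\mathcal D_\nu$, by Chebyshev's inequality. That filter is not available to a detector, because it depends on $X$.

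In the local geometry, let $\check\phi(u)=\phi(-u)$ and define
$$\mathcal D^{\rm loc}_\nu(X,A)=\sup_{\phi:B_b\to\mathbb R}\frac{N\langle\phi,A\rangle^2}{\frac12\sum_{x\in\Omega_b}\big(\langle\phi_x,X\rangle^2+\langle\check\phi_x,X\rangle^2\big)+\sum_{x\in\mathbb Z^2}\langle\phi_x,A\rangle^2+N\nu^2\|\phi\|_2^2}.\tag{3}$$
Here the background energy is averaged over the filter and its reflection. The two energies agree for even or odd filters, and on the torus they always agree.

### 2.3. Test Statistic

For $0<\epsilon\le1/2$ and $\beta>0$, let
$$\Psi_\beta(y)=\frac{y}{(|y|^2+\beta^2)^{1-\epsilon}},\qquad y\in\mathbb C .$$
In the periodic geometry we use two real residual maps:
$$S_Y(x)=\sum_{k:\hat A_k\ne0}\Psi_1\big(\hat Y_k/\hat A_k\big)\chi_k(x),\qquad R_Y(x)=\sum_k\Psi_{1/N}(\hat Y_k)\chi_k(x).\tag{4}$$
The second does not involve the pattern.

In the local geometry, let $Y[x]=(Y(x+i))_{i\in B_{2b}}$ be the patch at $x$, and let $\Pi$ be the permutation matrix of $i\mapsto-i$. For a positive definite regularizer $\Theta$, put
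$$\Sigma_Y=\frac12\sum_{x\in\Omega_{2b}}\big(Y[x]Y[x]^\top+\Pi Y[x]Y[x]^\top\Pi\big),\qquad P_Y=(\Sigma_Y+\Theta)^{-1},$$
$$R^\Theta_Y(x)=\sum_{i,j\in B_{2b}}(P_Y)_{ij}\,Y(x-i+j),\qquad x\in\Omega_{4b}.\tag{5}$$
This is a convolution of $Y$ with a kernel learned from $Y$.

Finally, given a residual map $R$ and a linear space $\mathcal V$ of patterns, the score at $t$ is
$$T(R,\mathcal V;t)=\sup_{Q\in\mathcal V}\frac{\langle R,Q_t\rangle^2}{\mathbb E_{t'}\langle R,Q_{t'}\rangle^2},\tag{6}$$
where $t'$ is uniform on $\mathcal T$. For a window $U$ of $s$ pixels, $\mathbb R^U$ denotes the space of all patterns supported in $U$.

## 3. Finite-Sample Theory

### 3.1. Null Behavior

**Proposition 3.1.** *For every residual map $R$ and every $h>0$,*
$$\mathbb P_t\big(T(R,\mathcal V;t)>h\big)\le \dim(\mathcal V)/h .$$

This standard fact about leverage scores holds however $R$ was computed from the image. It remains to show that the score is large at the defect, although the defect has altered the mask.

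### 3.2. Power Against Global Masks

This subsection uses the periodic geometry. Moving the defect rotates the background's Fourier coefficients relative to those of the defect. These rotations are far from independent, since one position determines all of them. The next result controls their joint effect.

**Proposition 3.2.** *Let $0<\epsilon\le1/2$ and $0<\eta\le1$. For $k$ in any set of frequencies, let $a_k,x_k\in\mathbb C$ and $\beta_k>0$ satisfy $\beta_k\ge\eta|a_k|$. Put $r_k^2=|a_k|^2+|x_k|^2+\beta_k^2$ and*
$$S(t)=\sum_k\operatorname{Re}\big[\overline{a_k}\,\Psi_{\beta_k}(a_k+x_k\chi_k(t))\big].$$
*Then there is a number $m$ such that*
$$m\ge\frac\epsilon2\sum_k|a_k|^2r_k^{2\epsilon-2},\qquad \mathbb E_t(S(t)-m)^2\le C\eta^{-6}\sum_k|a_k|^2r_k^{4\epsilon-2}.$$

For a known pattern, this leads to the minimax rate.

**Theorem 3.3.** *(a) Let $A\neq0$, $1\le D\le N$ and $0<\epsilon\le1/(2\log(eN/D))$. The detector*
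$$F(Y)=\{t:T(S_Y,\mathbb R\delta_0;t)>\epsilon^2D/700\}$$
*has budget $700/(\epsilon^2D)$. For every image $X$ with $\mathcal D_0(X,A)\ge D$, its miss rate is at most $C/(\epsilon^2D)$.*

*(b) Let $H$ and $W$ be powers of two, let $\hat A_k\ne0$ for all $k$, and let $1\le D\le N/2$. Then, up to absolute constants,*
$$\inf_F\ \sup_{X:\,\mathcal D_0(X,A)\ge D}\mathcal R(F;X,A)\ \asymp\ \min\Big\{1,\frac{\log^2(eN/D)}{D}\Big\}.$$

The hindsight mask has vanishing risk as soon as $D\to\infty$. In the setting of (b), a detector can have uniformly vanishing risk if and only if $D/\log^2N\to\infty$. The lower bound covers all detectors, including trained networks.

The guarantee also has a form that needs no threshold. Let $t,t'$ be independent and uniform, and let $Y=X+A_t$. Define the pixel-level AUROC as the probability that $|S_Y(t)|>|S_Y(t')|$.

**Corollary 3.4.** *Take $\epsilon=1/(2\log(eN))$. For every image $X$ and every pattern $A\ne0$,*
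$$1-\mathrm{AUROC}\le C\log^2(eN)/\mathcal D_0(X,A).$$
*If $X$ is random, independent of $t$ and $t'$, with $f_k=\mathbb E|\hat X_k|^2<\infty$, then*
$$\mathbb E[1-\mathrm{AUROC}]\le C\log^2(eN)/\bar D,\qquad \bar D=\sum_k\frac{|\hat A_k|^2}{f_k+|\hat A_k|^2}.$$

When the pattern is unknown, the detector cannot scale its denominators by $|\hat A_k|$. A coefficient at which defect and background nearly cancel then receives a very large weight. A random amplitude makes such cancellations rare enough.

**Theorem 3.5.** *Let $H$ and $W$ be powers of two, $L=\log(eN)$, $\epsilon=1/(2L)$ and $0<\delta<1$. Let $U$ be any set of $s$ pixels. The detector*
$$F(Y)=\{t:T(R_Y,\mathbb R^U;t)>s/\delta\}$$
*has budget $\delta$. Suppose that $A\in\mathbb R^U$, that $\|X\|_\infty,\|A\|_\infty\le1$, and that*
$$\mathcal D_{1/N}(X,A)\ge C\delta^{-7}(sL^3+L^8).$$
*If $\mu$ is uniform on $[1,2]$ and independent of $t$, then $\mathbb P_{t,\mu}\big(t\notin F(X+\mu A_t)\big)\le\delta$.*

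Thus one transform, which knows neither the background nor the defect, competes with masks designed for both. Theorem 3.8 shows that the factor $s$ is necessary.

### 3.3. Power Against Local Filters

This subsection uses the local geometry. For filters somewhat smaller than the image, we remove both the logarithms and the random amplitude.

Fix $X$, $A$ and $\Theta$, and define
$$\Gamma=\sum_{v\in B_{3b}}A[v]A[v]^\top,\qquad K_t=\sum_{v\in B_{3b}}X[t+v]A[v]^\top,$$
$$P=(\Sigma_X+\Gamma+\Theta)^{-1},\qquad G_t=P^{1/2}K_tP^{1/2},\qquad\tau=\operatorname{tr}(P\Gamma),\qquad\kappa=72p/N.$$
The matrix $\Gamma$ is positive definite, since the convolution of two nonzero, finitely supported functions on $\mathbb Z^2$ is nonzero.

**Proposition 3.6.** *For every $t\in\mathcal T$, $\Sigma_{X+A_t}=\Sigma_X+\Gamma+K_t+K_t^\top$. Moreover,*
$$\mathbb E_t(\operatorname{tr}G_t)^2\le\kappa\tau,\qquad\mathbb E_t\|G_t\|_F^2\le\kappa\tau .$$

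The matrix $G_t$ measures the part of the change in the patch covariance that depends on the defect's position. The defect enters about $p$ patches, each with average leverage about $p/N$. A bound based on leverages alone therefore requires $p^2\ll N$. Proposition 3.6 gains a factor $p$ from the Toeplitz structure of $K_t$, with no dependence on a condition number.

**Theorem 3.7.** *Let $D\ge1$.*

*(a) For a known pattern $A$, take $\Theta=128\,\Gamma$ and flag $t$ when $T(R_Y^\Theta,\mathbb RA;t)>10^{-5}D$. This detector has budget $10^5/D$. For every $X$ with $\mathcal D_0^{\rm loc}(X,A)\ge D$, its miss rate is at most $C(1/D+p/N)$.*

*(b) Let $U\subset B_b$ have $s$ pixels, and suppose that $\Lambda=s(N/(pD))^2\ge4$. Put $J=\lceil3\log N/\log\Lambda\rceil$ and $\Theta_j=(\Lambda^j/N)I$. Flag $t$ when*
$$\max_{0\le j<J}T(R_Y^{\Theta_j},\mathbb R^U;t)>D/500 .$$
*This detector has budget $500Js/D$. For every $X$ and every $A\in\mathbb R^U$ with $\|A\|_\infty\le1$ and $\mathcal D_{1/N}^{\rm loc}(X,A)\ge D$, its miss rate is at most $Cs/D$.*

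**Theorem 3.8.** *In either geometry, let $U$ be a window of $s$ pixels, $1\le D\le N/18$ and $\nu\le1/N$. For every detector there are an image $X$ with values in $[0,1]$ and a pattern $A=\frac12\delta_u$, $u\in U$, whose contrast is at least $D$ and for which*
$$\mathcal R(F;X,A)\ge\tfrac1{64}\min\{1,s/D\}.$$
*The same holds if the defect in (1) is multiplied by an independent amplitude $\mu$ with any law on $[1,2]$.*

Suppose that $2pD\le N^{1-\gamma}$ with $0<\gamma<1$. Then $J\le1+2/\gamma$ and $D\le N/18$. The minimax risk over the class in Theorem 3.7(b) therefore lies between $\frac1{64}\min\{1,s/D\}$ and $C\gamma^{-1}\min\{1,s/D\}$. Taking $s=1$ shows that Theorem 3.7(a) is also optimal for a single-pixel pattern when $2pD\le N$.

## 4. Methodology

Each detector forms a residual map and then scores its windows.

**Computation** The maps in (4) cost $O(N\log N)$ operations. The map in (5) costs $O(Np^2)$ by direct linear algebra. The score (6) is the squared Mahalanobis norm of a residual window, computed with the uncentered second-moment matrix of all residual windows. It costs $O(Ns^2)$.

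**Choice of Exponent** The map $R_Y$ is proportional to the gradient of $\sum_k(|\hat Y_k|^2+N^{-2})^\epsilon$, a smoothed measure of Fourier sparsity. The two endpoints of the range of $\epsilon$ give familiar transforms. Two examples with $A=\delta_0$ show why we use neither.

At $\epsilon=1/2$, $S_Y$ is a smoothed phase-only transform (Aiger & Talbot, 2010). Let $\hat X$ vanish at $D\le N/2$ frequencies and be very large elsewhere. The phase-averaged peak has order $D$, while the output has root mean square of order $\sqrt N$. The peak emerges only when $D\gtrsim\sqrt N$.

At $\epsilon=0$, $S_Y$ is the optimal mask in (2) with $Y$ in place of $X$ (cf. Réfrégier et al., 1994). Let $|\hat X_k/\hat A_k|^2=N/D\ge4$ for all $k$. By (7) below, the phase-averaged peak has order $D^2/N$, while the root mean square has order $\sqrt D$. The peak emerges only when $D\gtrsim N^{2/3}$.

The contrast has order $D$ in both examples. With $\epsilon=1/(2\log(eN))$, Corollary 3.4 needs only $D\gg\log^2N$.

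**Application to the Factor Model** Let $X_{hw}=\lambda_h^\top F_w+e_{hw}$, with centered, uncorrelated errors of variance $\sigma^2$. Suppose the factors' Fourier transforms all vanish on some fixed set of at least $W/2$ frequencies. This holds, for example, if they share a period that properly divides $W$. Then $f_k=\sigma^2$ for at least $N/2$ values of $k$.

A single-pixel defect of height $a\le\sigma\sqrt N$ has $\bar D\ge a^2/(4\sigma^2)$. By Corollary 3.4, the expected AUROC tends to one when $a\gg\sigma\log N$. In root mean square over the image, this is the scale $(HW)^{-1/2}$ of Fang et al. (2025), up to one logarithm. The detector uses the pattern, but it does not use $\sigma$, the loadings, the number of factors or their frequencies.

## 5. Conclusion

A randomly placed additive defect can be located from a single image, with no model of the background, under nearly the same contrast condition as for the best mask in hindsight. Under the conditions stated in Section 3, learning a full Fourier mask costs a factor $\log^2(eN/D)$ in the risk bound. Learning a local filter costs a constant factor, and not knowing the pattern then costs a factor $s$.

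The competitors are linear filters judged by mean-square output, so we make no comparison with a mask followed by a neural decoder. The guarantees average over positions and do not decide whether a whole image is normal. We have not removed the random amplitude from Theorem 3.5 or determined its sharp logarithms. The constants are not optimized, and we report no experiments.

## References

Aiger, D. and Talbot, H. The phase only transform for unsupervised surface defect detection. In *CVPR*, 2010.

Capon, J. High-resolution frequency-wavenumber spectrum analysis. *Proceedings of the IEEE*, 57, 1969.

Carlson, B. D. Covariance matrix estimation errors and diagonal loading in adaptive arrays. *IEEE Trans. Aerospace and Electronic Systems*, 24, 1988.

Compton, S. and Valiant, G. Near-optimal mean estimation with unknown, heteroskedastic variances. In *STOC*, 2024. arXiv:2312.02417.

Ehret, T., Davy, A., Morel, J.-M., and Delbracio, M. Image anomalies: a review and synthesis of detection methods. *J. Mathematical Imaging and Vision*, 61, 2019.

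Fang, Y., Fang, Y., Chen, R., Xu, H., Ding, X., and Huang, Y. Demeaned sparse: efficient anomaly detection by residual estimate. In *ICML*, 2025.

Fu, Z., Hong, Y., and Wang, X. Testing for structural changes in large dimensional factor models via discrete Fourier transform. *J. Econometrics*, 233, 2023.

Grosjean, B. and Moisan, L. A-contrario detectability of spots in textured backgrounds. *J. Mathematical Imaging and Vision*, 33, 2009.

Han, Y., Shetty, A., and Shkrob, J. An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499, 2026.

Hou, X., Harel, J., and Koch, C. Image signature: highlighting sparse salient regions. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 34, 2012.

Javidi, B. Nonlinear joint power spectrum based optical correlation. *Applied Optics*, 28, 1989.

Javidi, B. and Wang, J. Design of filters to detect a noisy target in nonoverlapping background noise. *J. Optical Society of America A*, 11, 1994.

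Moser, J. A sharp form of an inequality by N. Trudinger. *Indiana University Mathematics Journal*, 20, 1971.

Nitzberg, R. Application of maximum likelihood estimation of persymmetric covariance matrices to adaptive processing. *IEEE Trans. Aerospace and Electronic Systems*, 16, 1980.

Ostrovsky, D., Harchaoui, Z., Juditsky, A., and Nemirovski, A. Structure-blind signal recovery. In *NeurIPS*, 2016. arXiv:1607.05712.

Reed, I. S., Mallett, J. D., and Brennan, L. E. Rapid convergence rate in adaptive arrays. *IEEE Trans. Aerospace and Electronic Systems*, 10, 1974.

Reed, I. S. and Yu, X. Adaptive multiple-band CFAR detection of an optical pattern with unknown spectral distribution. *IEEE Trans. Acoustics, Speech, and Signal Processing*, 38, 1990.

Réfrégier, P., Laude, V., and Javidi, B. Nonlinear joint-transform correlation: an optimal solution for adaptive image discrimination and input noise robustness. *Optics Letters*, 19, 1994.

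Singer, A. C. and Feder, M. Universal linear prediction by model order weighting. *IEEE Trans. Signal Processing*, 47, 1999.

Stein, C. M. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1981.

Yaroslavsky, L. P. The theory of optimal methods for localization of objects in pictures. *Progress in Optics*, 32, 1993.

## A. Related Work

**Unsupervised Anomaly Detection** Ehret et al. (2019) classify detectors by their background models and equip them with false-alarm control. Grosjean & Moisan (2009) analyze detectability in a Gaussian texture. Hou et al. (2012) analyze a sign transform when the background has a sparse cosine transform. Fang et al. (2025) use a factor model. Our bounds on the miss rate use none of these assumptions.

**Adaptive Filters** The closest formulation is that of Yaroslavsky (1993). He designs a filter for an individual picture through Chebyshev's inequality and estimates the background spectrum from the observed picture. Ratio (2) is a form of the peak-to-output-energy criterion (Javidi & Wang, 1994).

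The ingredients of our statistics also have precedents. These include spectral power laws (Javidi, 1989), the plug-in correlator (Réfrégier et al., 1994), inverse-covariance filters (Capon, 1969), reflection averaging (Nitzberg, 1980), diagonal loading (Carlson, 1988) and Mahalanobis scores (Reed & Yu, 1990). The classical loss calculation of Reed et al. (1974) assumes independent Gaussian training vectors that do not contain the target. To our knowledge, guarantees for arbitrary images that account for the defect's effect on the filter are new, as are the matching lower bounds.

**Oracle Inequalities** Ostrovsky et al. (2016) compete with a convolution filter of controlled norm when denoising an unknown signal in white Gaussian noise. Singer & Feder (1999) compete with causal linear predictors on individual sequences.

If the Fourier coefficients were independent Gaussians, our problem would resemble mean estimation with unknown variances (Han et al., 2026). For planar Gaussian samples, Compton & Valiant (2024, Theorem 1.3) attain the known-variance error up to logarithms, after omitting the most precise sample. Theorem 3.3 needs neither independence nor Gaussianity, and it determines the logarithm for a benchmark built from the realized coefficients.

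Our use of a divergence in Proposition 3.2 is in the spirit of Stein (1981). The truncated logarithm in our lower bound is the classical planar test function used by Moser (1971).

## B. Proofs

### B.1. Proof of Proposition 3.1

Choose a basis $Q^1,\dots,Q^d$ of $\mathcal V$. Let $r_t=(\langle R,Q^i_t\rangle)_{i\le d}$ and $M=\mathbb E_tr_tr_t^\top$. Every $r_t$ lies in the range of $M$, so $T(R,\mathcal V;t)=r_t^\top M^+r_t$. The mean of this quantity is $\operatorname{rank}M\le d$. Markov's inequality gives the claim. ∎

### B.2. Proof of Proposition 3.2

Let $g_k(\theta)=\operatorname{Re}[\overline{a_k}\Psi_{\beta_k}(a_k+x_ke^{i\theta})]$. Let $m_k$ be its mean over $\theta$, and put $m=\sum_km_k$. We omit the index $k$ in the first two steps.

*The mean.* Since $\Psi_\beta$ commutes with rotations,
$$g(\theta)=\operatorname{Re}\big[\overline{ae^{-i\theta}}\,\Psi_\beta(x+ae^{-i\theta})\big].$$
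Regard $\Psi_\beta$ as a planar vector field. Then $\int_0^{2\pi}g$ is its flux through the circle with center $x$ and radius $|a|$. The divergence theorem gives
$$m_k=\frac1{2\pi}\int_{|y-x|\le|a|}\operatorname{div}\Psi_\beta(y)\,dy,\qquad\operatorname{div}\Psi_\beta(y)=\frac{2(\beta^2+\epsilon|y|^2)}{(|y|^2+\beta^2)^{2-\epsilon}}.\tag{7}$$
On this disc $|y|^2+\beta^2\le2r^2$, so the divergence is at least $2\epsilon(2r^2)^{\epsilon-1}\ge\epsilon r^{2\epsilon-2}$. Hence $m_k\ge\frac\epsilon2|a|^2r^{2\epsilon-2}$.

*Smoothness.* Put $y=a+xe^{i\theta}$ and $\rho^2=|y|^2+\beta^2$. From $|x|^2\le2|y|^2+2|a|^2$ and $|a|\le\beta/\eta$, we obtain
$$\rho\ge\eta r/2.\tag{8}$$
For $j=1,2$, the derivatives of $\Psi_\beta$ of order $j$ at $y$ are bounded by $C\rho^{2\epsilon-1-j}$. Also $|y'(\theta)|=|y''(\theta)|=|x|\le r$. Therefore
$$|g''(\theta)|\le C|a|\big(r^2\rho^{2\epsilon-3}+r\rho^{2\epsilon-2}\big)\le C\eta^{-3}|a|r^{2\epsilon-1}.\tag{9}$$

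*Fluctuations.* Write $g_k(\theta)=m_k+\sum_{j\ne0}c_{kj}e^{ij\theta}$. The series converges absolutely, so
$$S(t)-m=\sum_{j\ne0}\sum_kc_{kj}\chi_{jk}(t).$$
The map $k\mapsto jk$ on $\mathbb Z_H\times\mathbb Z_W$ is at most $j^2$-to-one. By orthogonality of characters, the inner sum has $L^2(\mathbb P_t)$ norm at most $|j|(\sum_k|c_{kj}|^2)^{1/2}$. The triangle inequality, Cauchy–Schwarz and Parseval now give
$$\mathbb E_t(S-m)^2\le\Big(\sum_{j\ne0}j^{-2}\Big)\sum_{j,k}j^4|c_{kj}|^2\le C\sum_k\|g_k''\|_\infty^2 .$$
Substituting (9) completes the proof. ∎

### B.3. Proof of Theorem 3.3

**Part (a).** The budget follows from Proposition 3.1. For frequencies with $\hat A_k\ne0$, put $x_k=\hat X_k/\hat A_k$ and $w_k=(1+|x_k|^2)^{-1}$. Then $\mathcal D:=\mathcal D_0(X,A)=\sum_kw_k\ge D$. For $Y=X+A_t$,
$$S_Y(t)=\sum_k\operatorname{Re}\Psi_1(1+x_k\chi_k(t)).$$

Apply Proposition 3.2 with $a_k=\beta_k=\eta=1$. Here $r_k\ge1$ and $w_k/2\le r_k^{-2}\le w_k$, so $m\ge\epsilon\mathcal D/4$. Hölder's inequality and the restriction on $\epsilon$ give
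$$\sum_kr_k^{4\epsilon-2}\le\sum_kw_k^{1-2\epsilon}\le\mathcal D\,(N/\mathcal D)^{2\epsilon}\le e\mathcal D .$$
By Chebyshev's inequality, $S_Y(t)\ge\epsilon\mathcal D/8$ except with probability $C/(\epsilon^2\mathcal D)$.

For every $t$, Parseval's identity and (8) give
$$\mathbb E_{t'}S_Y(t')^2=\sum_k|\Psi_1(1+x_k\chi_k(t))|^2\le4\sum_kr_k^{4\epsilon-2}\le4e\mathcal D .$$
Outside the exceptional event, the score is thus at least $\epsilon^2\mathcal D/(256e)>\epsilon^2D/700$.

**Part (b).** The upper bound follows from (a) with $\epsilon=1/(2\log(eN/D))$, together with the detector that flags nothing. We prove the lower bound in four steps.

*A random background.* Let $M$ be a power of two with $8\le M\le N$, and let $\mathbb S$ be a subgroup of $\Omega$ of order $M$. It has at most four real characters. Its other characters form $n$ conjugate pairs, with $M/4\le n\le M/2$. For $\xi:\mathbb S\to\mathbb R$, put
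$$X=\sum_{x\in\mathbb S}\xi(x)A_x,\qquad z_\chi=\sum_{x\in\mathbb S}\xi(x)\overline{\chi(x)} .$$
Each character of $\mathbb S$ is the restriction of $N/M$ characters of $\Omega$. Since no $\hat A_k$ vanishes,
$$\mathcal D_0(X,A)=\frac NM\sum_\chi\frac1{1+|z_\chi|^2}.\tag{10}$$

We specify $\xi$ by drawing independent coefficients, one for each real character and one for each conjugate pair. The real coefficients are uniform on $[-100,100]$. The others have density $g^2$ on $\mathbb C$, where
$$g(z)=\theta\,\log_+\frac{\varrho}{\max(1,|z|)},\qquad\varrho^2=C_0M\log M.$$
Here $C_0$ is a large absolute constant and $\theta$ normalizes the density. We have $g\ge\theta$ on $|z|\le\varrho/e$, and $\int\log_+^2(\varrho/|z|)\,dz=\pi\varrho^2/2$. Hence $\theta^2\asymp\varrho^{-2}$.

*The defect is hidden.* For $t\in\mathbb S$, adding $A_t$ shifts every $z_\chi$ by a number $\omega$ of modulus one. For such a shift,
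$$\|g-g(\cdot-\omega)\|_2^2\le\int|\nabla g|^2=2\pi\theta^2\log\varrho .$$
Choose $C_0$ so that $2\pi n\theta^2\log\varrho\le1/100$ for all $M\ge8$. This is possible because the left side is at most $C\log(C_0M\log M)/(C_0\log M)$.

Squared Hellinger distance is subadditive over products, so the complex coefficients contribute at most $0.1$ to the total variation distance. The real coefficients contribute at most $0.02$. Thus every detector satisfies
$$\mathbb P(t\in F(X))+\mathbb P(t\notin F(X+A_t))\ge0.88\qquad(t\in\mathbb S).\tag{11}$$

*The contrast is large.* The sum of $(1+|z_\chi|^2)^{-1}$ over one character from each pair has mean at least
$$\pi n\theta^2\int_1^\varrho\log^2(\varrho/r)\,\frac{dr}r=\frac\pi3n\theta^2\log^3\varrho\ge c\log^2M .$$
Its terms are independent and lie in $[0,1]$, so its variance is at most its mean. By (10) and Chebyshev's inequality, there are absolute constants $c_1>0$ and $M_0$, a power of two, such that
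$$\mathcal E=\{\mathcal D_0(X,A)\ge c_1(N/M)\log^2M\}$$
has probability at least $0.9$ whenever $M\ge M_0$.

Intersecting both events in (11) with $\mathcal E$ loses at most $0.2$. Summing over $t\in\mathbb S$ shows that some $X\in\mathcal E$ has risk at least $M/(2N)$.

*Choice of $M$.* Suppose first that $N/D$ exceeds a sufficiently large absolute constant. Take the largest power of two $M\in[M_0,N]$ with $c_1(N/M)\log^2M\ge D$. If $M=N$, the risk is at least $1/2$. Otherwise $2M>c_1(N/D)\log^2(2M)$. This implies $\log(2M)\ge c\log(eN/D)$, and then $M/N\ge c\log^2(eN/D)/D$.

If $N/D$ is bounded, it suffices to prove a lower bound of $1/N$. The images $X=0$ and $X=A$ both have contrast at least $N/2$. Either $0\in F(A)$, which is a false alarm for $X=A$, or $0\notin F(A)$, which is a miss for $X=0$. ∎

### B.4. Proof of Corollary 3.4

The first bound is trivial if $\mathcal D_0<1$. Otherwise apply Theorem 3.3(a) with $D=\mathcal D_0$. If $t$ is flagged and $t'$ is not, then $|S_Y(t)|>|S_Y(t')|$. Hence $1-\mathrm{AUROC}$ is at most the miss rate plus the budget.

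For the second bound, insert the fixed filter $\hat\phi_k=\hat A_k/(f_k+|\hat A_k|^2)$ into (2). This gives
$$\frac1{\mathcal D_0(X,A)}\le\bar D^{-2}\sum_k|\hat\phi_k|^2\big(|\hat X_k|^2+|\hat A_k|^2\big).$$
The right side has expectation $1/\bar D$. ∎

### B.5. Proof of Theorem 3.5

The budget follows from Proposition 3.1. Write $\nu=1/N$ and $\mathcal D=\mathcal D_\nu(X,A)=\sum_kw_k$, where $w_k$ is the $k$-th term in (2). Put
$$a_k=\mu\hat A_k,\qquad y_k=a_k+\hat X_k\chi_k(t),\qquad Z_k=|a_k|\,(|y_k|^2+\nu^2)^{-1/2}.$$
Since $|\hat X_k|,|\hat A_k|\le\sqrt N$, every quantity raised to the power $\epsilon$ below lies in $[N^{-2},20N]$. These powers are therefore bounded above and below by absolute constants.

Taking $Q=\mu A$ in (6), with $Y=X+\mu A_t$, gives $T(R_Y,\mathbb R^U;t)\ge S_0^2/V$, where
$$S_0=\sum_k\operatorname{Re}[\overline{a_k}\Psi_\nu(y_k)],\qquad V=\sum_k|a_k\Psi_\nu(y_k)|^2\le C\sum_kZ_k^2 .$$

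*Near cancellations.* If $w_k\le1/18$, the inequality $|y_k|^2\ge|\hat X_k|^2/2-4|\hat A_k|^2$ gives $Z_k^2\le16w_k<1$. The set $\mathcal K$ of remaining frequencies has at most $18\mathcal D$ elements. Consequently
$$\sum_k\min(Z_k,4)^2\le C\mathcal D.\tag{12}$$

Let $k\in\mathcal K$, $\zeta=\hat X_k/\hat A_k$ and $z\ge4$. The event $Z_k>z$ implies $|\mu+\zeta\chi_k(t)|<2/z$. This requires $|\mu-|\zeta||<2/z$. It also requires $\zeta\chi_k(t)$ to lie in the sector of angle $2\pi/z$ about the negative real axis.

The value $\chi_k(t)$ is uniform on the $o_k$-th roots of unity, where $o_k$ is the order of $k$. By independence of $\mu$ and $t$,
$$\mathbb P(Z_k>z)\le\frac4z\Big(\frac1z+\frac1{o_k}\Big).$$
All orders are powers of two, and at most $4^j$ frequencies have order $2^j$. Thus
$$\sum_{k\in\mathcal K}o_k^{-1}\le\sum_{j\ge0}2^{-j}\min(4^j,18\mathcal D)\le C\sqrt{\mathcal D},$$
and so
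$$\sum_k\mathbb P(Z_k>z)\le C\big(\mathcal D/z^2+\sqrt{\mathcal D}/z\big)\qquad(z\ge4).\tag{13}$$

Let $z_*=C_1\sqrt{\mathcal D}/\delta$, with $C_1$ large enough that $\mathbb P(\max_kZ_k>z_*)\le\delta/4$. The hypothesis and $\mathcal D\le N$ imply $\log z_*\le CL$. Put $\bar Z_k=\min(Z_k,z_*)$. Using (12) and integrating (13) over $[4,z_*]$, we obtain for every $0<\eta\le1$
$$\mathbb E\sum_k\bar Z_k^2\le C\mathcal DL/\delta,\qquad\mathbb E\sum_k\bar Z_k\min(1,\eta^2\bar Z_k^2)\le C\big(\eta\mathcal D+L\sqrt{\mathcal D}\big).$$
By Markov's inequality, with probability at least $1-\delta/2$,
$$V\le C\mathcal DL/\delta^2,\qquad\sum_kZ_k\min(1,\eta^2Z_k^2)\le C\big(\eta\mathcal D+L\sqrt{\mathcal D}\big)/\delta.\tag{14}$$

*Comparison with a smooth statistic.* Condition on $\mu$. Let $S$ be the statistic of Proposition 3.2 with $x_k=\hat X_k$ and $\beta_k^2=\nu^2+\eta^2|a_k|^2$. Since $|a_k|^2/r_k^2\asymp w_k$, that proposition and Chebyshev's inequality give an absolute $c_2>0$ with
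$$\mathbb P\big(S<c_2\mathcal D/L\big)\le C\eta^{-6}L^2/\mathcal D.\tag{15}$$
Moreover $\Psi_{\beta_k}(y_k)=\Psi_\nu(y_k)(1+\eta^2Z_k^2)^{\epsilon-1}$, so
$$|S_0-S|\le C\sum_kZ_k\min(1,\eta^2Z_k^2).$$

Choose $\eta=c_3\delta/L$ with $c_3$ small, and then take the constant in the hypothesis large. The probability in (15) is then at most $\delta/2$, and (14) gives $|S_0-S|\le c_2\mathcal D/(2L)$. With probability at least $1-\delta$, therefore,
$$T(R_Y,\mathbb R^U;t)\ge S_0^2/V\ge c\,\delta^2\mathcal D/L^3>s/\delta.\qquad∎$$

### B.6. Proof of Proposition 3.6

The patches $A[v]$ vanish unless $v\in B_{3b}$. For such $v$ and $t\in\mathcal T$, we have $t+v\in\Omega_{2b}$. Changing variables gives
$$(K_t)_{ij}=\sum_{u\in B_b}X(t+u+i-j)A(u),\qquad\Gamma_{ij}=\sum_uA(u+i-j)A(u).$$
Both entries depend only on $i-j$. Hence
$$\Pi K_t\Pi=K_t^\top,\qquad\Pi\Gamma\Pi=\Gamma.\tag{16}$$
Expanding $\Sigma_{X+A_t}$ and using (16) proves the stated identity.

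Write $\|\cdot\|_{\mathcal T}$ for the unnormalized $\ell^2$ norm over $t\in\mathcal T$. We have $P\Sigma_XP\preceq P$. So, for every vector $h$ and every $v\in B_{3b}$,
$$\|h^\top PX[t+v]\|_{\mathcal T}^2\le2h^\top Ph,\qquad\|h^\top P\Pi X[t+v]\|_{\mathcal T}^2\le2h^\top Ph.\tag{17}$$
Put $\alpha_v=(A[v]^\top PA[v])^{1/2}$ and $\check\alpha_v=(A[v]^\top\Pi P\Pi A[v])^{1/2}$. By (16), $\sum_v\alpha_v^2=\sum_v\check\alpha_v^2=\tau$. Since $|B_{3b}|\le9p$, both $\sum_v\alpha_v$ and $\sum_v\check\alpha_v$ are at most $\sqrt{9p\tau}$.

Now $\operatorname{tr}G_t=\sum_vA[v]^\top PX[t+v]$. The triangle inequality and (17) give $\sum_t(\operatorname{tr}G_t)^2\le18p\tau$.

For the Frobenius norm, we replace $K_t^\top$ by $\Pi K_t\Pi$ before expanding:
$$\|G_t\|_F^2=\operatorname{tr}(PK_tP\,\Pi K_t\Pi)=\sum_{v,w\in B_{3b}}\big(A[v]^\top P\Pi X[t+w]\big)\big(A[w]^\top\Pi PX[t+v]\big).$$
Each factor is the output of a fixed filter applied to $X$, so (17) applies to both. Cauchy–Schwarz in $t$ gives
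$$\sum_t\|G_t\|_F^2\le2\sum_{v,w}\alpha_v\check\alpha_w\le18p\tau .$$
Dividing both bounds by $|\mathcal T|\ge N/4$ completes the proof. ∎

### B.7. Proof of Theorem 3.7

The budgets follow from Proposition 3.1 and a union bound. We first analyze a fixed regularizer $\Theta$, and put $d=\tau/\kappa$.

*The score at a good position.* Call $t$ good if
$$\|G_t\|_{\rm op}\le\tfrac18,\qquad\|G_t\|_F^2\le\tau/20,\qquad|\operatorname{tr}G_t|\le\tau/8 .$$
By Proposition 3.6, these three conditions fail with probabilities at most
$$64\kappa^2d,\qquad20\kappa,\qquad64/d,\tag{18}$$
respectively.

Let $t$ be good, $Y=X+A_t$ and $\Delta=G_t+G_t^\top$. Then $P_Y=P^{1/2}(I+\Delta)^{-1}P^{1/2}$ and $\|\Delta\|_{\rm op}\le1/4$. It follows that
$$\tfrac45\tau\le\operatorname{tr}(P_Y\Gamma)\le\tfrac43\tau,\qquad|\operatorname{tr}(P_YK_t)|\le|\operatorname{tr}G_t|+\tfrac83\|G_t\|_F^2\le0.26\,\tau .$$

From (5), for every $t'\in\mathcal T$,
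$$\langle R_Y^\Theta,A_{t'}\rangle=\sum_{v\in B_{3b}}A[v]^\top P_YY[t'+v].$$
At $t'=t$ this equals $\operatorname{tr}(P_Y\Gamma)+\operatorname{tr}(P_YK_t)\ge\tau/2$. Since $P_Y\Sigma_YP_Y\preceq P_Y$, the argument used for $\operatorname{tr}G_t$ also gives
$$\mathbb E_{t'}\langle R_Y^\Theta,A_{t'}\rangle^2\le\kappa\operatorname{tr}(P_Y\Gamma)\le\tfrac43\kappa\tau .$$
Therefore, for every space $\mathcal V$ containing $A$,
$$T(R_Y^\Theta,\mathcal V;t)\ge3d/16\ge d/6.\tag{19}$$

*Comparison with the best filter.* Let $\phi$ be supported in $B_b$, and let $v\in B_b$. The patch $h=\phi[v]$ contains all of $\phi$, and $h^\top A[v]=\langle\phi,A\rangle$. For $x\in\Omega_{2b}$,
$$h^\top X[x]=\langle\phi_{x-v},X\rangle,\qquad h^\top\Pi X[x]=\langle\check\phi_{x+v},X\rangle,$$
with $x\pm v\in\Omega_b$. Also $h^\top\Gamma h=\sum_x\langle\phi_x,A\rangle^2$. Thus $h^\top(\Sigma_X+\Gamma+N\nu^2I)h$ is at most the denominator in (3).

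Apply Cauchy–Schwarz, take the supremum over $\phi$, and sum over the $p$ choices of $v$. This gives
$$\operatorname{tr}\big[(\Sigma_X+\Gamma+N\nu^2I)^{-1}\Gamma\big]\ge\frac pN\,\mathcal D_\nu^{\rm loc}(X,A).\tag{20}$$

**Part (a).** With $\Theta=128\,\Gamma$, inequality (20) gives $d\ge D/(129\cdot72)$. So (19) exceeds the threshold. Moreover, for every $t$,
$$\|G_t\|_{\rm op}^2\le\Big\|P^{1/2}\sum_vX[t+v]X[t+v]^\top P^{1/2}\Big\|_{\rm op}\,\|P^{1/2}\Gamma P^{1/2}\|_{\rm op}\le\frac2{128}.$$
The first condition for a good position therefore never fails. By (18), the miss rate is at most $20\kappa+64/d\le C(p/N+1/D)$.

**Part (b).** Let $d_j$ be the value of $d$ for $\Theta_j$, where $0\le j\le J$. By (20), $d_0\ge D/72$. Multiplying the regularizer by $\Lambda$ decreases $P$ by at most that factor, so $d_{j+1}\ge d_j/\Lambda$.

We also have $\Theta_J\succeq N^2I$, $\operatorname{tr}\Gamma\le4ps$ and $s\le p\le9N/400$. Hence $d_J\le s/(18N)<D/72$. The last index $j$ with $d_j\ge D/72$ therefore satisfies $j<J$ and
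$$D/72\le d_j\le\Lambda D/72 .$$
This index depends on $X$ and $A$, but not on $t$.

At every position that is good for $\Theta_j$, inequality (19) gives a score of at least $D/432$, so the position is flagged. By (18) and the inequality $2\kappa\le\kappa^2d_j+1/d_j$, the miss rate is at most
$$C\Big(\frac1D+\frac{\Lambda Dp^2}{N^2}\Big)=\frac{C(1+s)}D.\qquad∎$$

### B.8. Proof of Theorem 3.8

We allow any law of $\mu$ on $[1,2]$, including $\mu=1$. Put $\rho=1/(16\max(D,s))$. Draw the pixels of $X$ independently. Each is zero with probability $1-\rho$, and otherwise is an independent copy of $\mu/2$. Draw $u$ uniformly from $U$, and let $A=\frac12\delta_u$.

Call $X$ admissible if it has at most $2N\rho+1$ nonzero pixels. For such $X$ and every $u$, the filter $\phi=\delta_u$ shows that the contrast in either geometry is at least
$$\frac{N/4}{2N\rho+1+1/4+1}\ge D .$$

Fix $t\in\mathcal T$. For $i=0,1$, let $\mathcal E_i$ be the event that $X$ has exactly $i$ nonzero pixels in $t+U$ and at most $2N\rho$ nonzero pixels elsewhere. Both events imply admissibility. By independence and Markov's inequality, each has probability at least $s\rho/4$.

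The law of $X$ given $\mathcal E_1$ equals the law of $X+\mu A_t$ given $\mathcal E_0$. Hence
$$\mathbb P\big(\mathcal E_1,\ t\in F(X)\big)+\mathbb P\big(\mathcal E_0,\ t\notin F(X+\mu A_t)\big)\ge s\rho/4 .$$
Averaging over $t$ shows that some admissible $X$ and some $u\in U$ have risk at least $s\rho/4=\frac1{64}\min\{1,s/D\}$. ∎
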